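# A LIPSCHITZ STABLE REGULARIZATION OF QUASIMONOTONE BILEVEL VARIATIONAL INEQUALITY PROBLEMS ON BOUNDED SETS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a monotone operator, Tikhonov regularization selects an approximate solution of the variational inequality that depends Lipschitz continuously on the operator. In this paper, we prove that such a selection also exists for quasimonotone operators. We fix a bounded closed convex set and consider quasimonotone operators with a common bound and a common Lipschitz constant. For each accuracy $\varepsilon$, we construct a selection of $\varepsilon$-solutions that is Lipschitz continuous in the supremum norm. Its constant is independent of the dimension, although our bound is exponential in a power of $1/\varepsilon$. Neither a Minty solution nor weak continuity is needed. The selection yields Lipschitz stable approximations of bilevel problems with a strongly monotone Lipschitz upper level. These converge strongly if the lower-level operator is sequentially weakly continuous and the bilevel problem is solved by a Minty solution. On the unit ball of an infinite-dimensional space and for small $\varepsilon$, we also show that the best Hölder exponent is exactly $1/2$ if quasimonotonicity is replaced by the existence of a Minty solution, or if approximate Minty solutions are required.

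**Keywords.** Bilevel variational inequality problem; Lipschitz selection; Minty solution; Quasimonotone operator; Regularization.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $A,F:C\to H$. The bilevel variational inequality problem (BVIP) is:

$$\text{Find } x^*\in VI(C,A)\text{ such that }\langle F(x^*),x-x^*\rangle\ge0,\ \forall x\in VI(C,A).\tag{1.1}$$

Here $VI(C,A)$ is the solution set of the lower-level problem:

$$\text{Find } y^*\in C\text{ such that }\langle A(y^*),z-y^*\rangle\ge0,\ \forall z\in C.\tag{1.2}$$

We write $S_D=\{z\in C:\langle A(y),y-z\rangle\ge0,\ \forall y\in C\}$ for the set of Minty solutions. If $C$ is bounded and $A$ is continuous and quasimonotone, then $VI(C,A)$ is nonempty [1] and contains $S_D$. However, it need not be convex, and $S_D$ may be empty.

Many methods for (1.1) combine an extragradient step with the hybrid steepest descent step of Yamada [2]; see, e.g., [3]. Building on Liu and Yang [4], Ogbuisi and Shehu [5] proved strong convergence of an inertial relaxed Tseng method for a Lipschitz, quasimonotone and sequentially weakly continuous operator $A$. They assumed that the solution of (1.1) belongs to $S_D$. Their basic estimate uses only the inequality that defines $S_D$, and the condition $S_D\neq\emptyset$ alone even permits polynomial-time algorithms in finite dimensions [6].

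One purpose of an upper level is to select a solution in a stable way. If $A$ is monotone and $F$ is $\lambda$-strongly monotone, both continuous, the regularized problem

$$\text{Find } x_\alpha\in C\text{ such that }\langle A(x_\alpha)+\alpha F(x_\alpha),z-x_\alpha\rangle\ge0,\ \forall z\in C\tag{1.3}$$

has a unique solution [7]. For bounded $F$ it solves (1.2) up to an error $O(\alpha)$, and

$$\|x_\alpha(A)-x_\alpha(B)\|\le\frac1{\alpha\lambda}\sup_{x\in C}\|A(x)-B(x)\|.\tag{1.4}$$

For quasimonotone operators, no choice of solutions of (1.3) need be continuous in $A$ (Example 4.1).

Tikhonov regularization of pseudomonotone problems was studied in [8]. Ait Mansour and Aussel [9] obtained quantitative stability under strengthened quasimonotonicity assumptions. Aussel and Cotrina [10] proved qualitative regularity of solution maps under perturbations of the constraints, and Han and Pang [11] studied continuous selections of exact solutions of parametric problems. We know of no analogue of (1.4) for general quasimonotone, or even pseudomonotone, operators.

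Motivated by [5], we establish such an analogue. For a fixed bounded set $C$ and uniformly bounded, uniformly Lipschitz operators, we prove the following.

1. Quasimonotone operators admit a Lipschitz selection of $\varepsilon$-solutions whose constant does not depend on the dimension. The selection also satisfies, up to $\varepsilon$, the upper-level inequality for $F(x)=x-u$, $u\in C$, against every Minty solution (Theorem 3.1).
2. For a strongly monotone Lipschitz $F$, the selection gives Lipschitz stable approximations of (1.1). They converge strongly under the hypotheses of [5] (Theorem 3.2).
3. On the unit ball of an infinite-dimensional space and for small $\varepsilon$, the condition $S_D\neq\emptyset$ allows the Hölder exponent $1/2$ and no more. The same holds for quasimonotone operators with $S_D\ne\emptyset$ if the selected point must be an approximate Minty solution (Theorem 3.3).

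By the last statement, Theorem 3.1 cannot be proved by approximating $S_D$. We use a different idea, suggested by parallel surfaces of convex bodies and by isotopy extension. Ignoring the constraint, move every point $x$ with $A(x)\ne0$ to $x+\rho A(x)/\|A(x)\|$. Quasimonotonicity prevents two such points from colliding, and for large $\rho$ all of them have left $C$. We run this motion backwards and carry a given point along, so that it is never covered by a point of large residual.

The construction is not a first-order method. Example 4.3 shows that, in infinite dimensions, no deterministic method using finitely many values of $A$ can be continuous. We leave open whether the Lipschitz constant can be polynomial in $1/\varepsilon$.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of the closed unit ball of $H$. We denote its metric projection by $P_C$ and its normal cone by $N_C$. Thus $x=P_C(w)$ if and only if $x\in C$ and $w-x\in N_C(x)$.

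**Definition 2.1.** A mapping $A:C\to H$ is called:

(a) $\lambda$-strongly monotone, with $\lambda>0$, if $\langle A(x)-A(y),x-y\rangle\ge\lambda\|x-y\|^2$ for all $x,y\in C$;

(b) quasimonotone if $\max\{\langle A(x),x-y\rangle,\langle A(y),y-x\rangle\}\ge0$ for all $x,y\in C$.

**Definition 2.2.** Let $\mathcal L$ be the set of $1$-Lipschitz mappings $A:C\to H$ with $\|A\|_\infty:=\sup_C\|A(x)\|\le1$. Let $\mathcal Q$ consist of its quasimonotone members, and $\mathcal M$ of its members with $S_D\neq\emptyset$. For $x\in C$, the residual and the Minty gap are

$$r_A(x)=\|x-P_C(x-A(x))\|,\qquad \Gamma_A(x)=\sup_{y\in C}\langle A(y),x-y\rangle .$$

They vanish exactly on $VI(C,A)$ and on $S_D$, respectively.

Any bounded feasible set, together with any uniformly bounded and uniformly Lipschitz family of operators, reduces to this setting by translation and scaling.

Let $A,B\in\mathcal L$, $x,y,z\in C$ and $\xi=P_C(x-A(x))-x$. The standard properties of $P_C$ give

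$$|r_A(x)-r_B(y)|\le3\|x-y\|+\|A-B\|_\infty,\tag{2.1}$$

$$\langle A(x),\xi\rangle\le-\|\xi\|^2,\qquad\langle A(x),x-z\rangle\le3r_A(x).\tag{2.2}$$

The next two results are used only in Theorem 3.3. Two vectors in $\{-1,1\}^n$ are *adjacent* if they differ in exactly one coordinate.

**Lemma 2.1.** [12] *Let $f:\{-1,1\}^n\to H$ satisfy $\|f(\sigma)-f(-\sigma)\|\ge a$ for all $\sigma$. Then $\|f(\sigma)-f(\sigma')\|\ge a/\sqrt n$ for some adjacent $\sigma,\sigma'$.*

**Lemma 2.2.** (Concentration on Stiefel manifolds [13, 14].) *Fix $n$ and a modulus of continuity. Let $U$ be uniformly distributed on the set of linear isometries $\mathbb R^n\to\mathbb R^\nu$, equipped with the operator norm. Then $\mathbb E\|f(U)-\mathbb Ef(U)\|\to0$ as $\nu\to\infty$, uniformly over all mappings $f$ with this modulus and with values in the unit ball of $\mathbb R^n$.*

## 3. Main Results

Until Theorem 3.3, we assume that $A\in\mathcal Q$. Fix $\varepsilon\in(0,1]$ and put

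$$\eta=\frac\varepsilon5,\qquad\tau=\frac{\eta^2}{100},\qquad K=\frac{300}{\tau^2},\qquad K_1=\frac{13K}\eta,\qquad h=\frac1{2K_1}.$$

A pair $(x,t)\in C\times(0,\infty)$ is a *foot* of $(u,\rho)\in H\times(0,\infty)$ if

$$x=P_C(u-tA(x)),\qquad\|u-x\|^2+\tau^2t^2=\rho^2.\tag{3.1}$$

Thus $x$ solves a Tikhonov problem with anchor $u$, in which we prescribe a radius rather than the parameter $t$. We work on the closed convex set

$$\mathcal D=\{(u,\rho)\in H\times\mathbb R:\ \tau/8\le\rho\le4,\ \operatorname{dist}(u,C)\le\rho/2\},$$

with the distance $\|u-v\|+|\rho-\rho'|$.

Let $\Omega_A$ be the set of points of $\mathcal D$ having a foot $(x,t)$ with $r_A(x)>2\eta$. Lemma 3.2 will show that this foot is unique, and we write $x=X_A(u,\rho)$. With $\chi(\theta)=\min\{1,\max\{0,\theta/\eta-2\}\}$, define on $\Omega_A$

$$m_A(u,\rho)=r_A(X_A(u,\rho)),\qquad G_A(u,\rho)=\chi(m_A(u,\rho))\,(X_A(u,\rho)-u).$$

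On $\mathcal D\setminus\Omega_A$, put $m_A=2\eta$ and $G_A=0$.

**Algorithm 3.1. Initialization:** Take $u_0=u\in C$. Let $\rho_k=3(1-h)^k$, and let $N$ be the first index with $\rho_N\le\tau/2$.

**Iterative Steps:** For $k=0,\dots,N-1$, put

$$u_{k+1}=u_k+hG_A(u_k,\rho_k).$$

**Output:** $\Pi_\varepsilon(A,u)=u_N$.

By convexity, every $u_k$ lies in $C$. Also $\rho_k\in[\tau/4,3]$ for $k\le N$.

**Remark 3.1.** We record three properties of feet.

(i) The first equation in (3.1) means that $u-x-tA(x)\in N_C(x)$. Hence, for $\theta>0$, the pair $(x,t)$ is a foot of $(u,\rho)$ if and only if $(x,\theta t)$ is a foot of $(x+\theta(u-x),\theta\rho)$.

(ii) Every foot $(x,t)$ of $(u,\rho)\in\mathcal D$ satisfies

$$t\,r_A(x)\le\|u-x\|\le\rho,\qquad t\ge\rho/4.\tag{3.2}$$

The first inequality follows from $x=P_C(x-A(x)+(u-x)/t)$. For the last, note that $\|x-P_C(u)\|\le t$, so $\rho\le\|u-x\|+\tau t\le\rho/2+2t$.

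(iii) Every $(u,\rho)\in\mathcal D$ with $\rho\le\tau/2$ has a foot. Indeed, for $t\in[0,1/2]$, the contraction $z\mapsto P_C(u-tA(z))$ has a fixed point $x(t)$ that is continuous in $t$. The quantity $\|u-x(t)\|^2+\tau^2t^2$ is less than $\rho^2$ at $t=0$ and at least $\rho^2$ at $t=1/2$.

For a smooth quasimonotone mapping on an open set, the Jacobian at $x$ is positive semidefinite on $A(x)^\perp$ [15]. Our first lemma is a quantitative version of this fact that also holds at boundary points.

**Lemma 3.1.** *Let $x,y\in C$, $r_A(x)\ge\eta$ and $d=\|x-y\|\le\eta/4$. If $p\ge0$ and $\langle A(x),x-y\rangle\le p$, then*

$$\langle A(y),x-y\rangle\le(1+6d/\eta)\,p.$$

*Proof.* If $p\ge\eta d/2$, Lipschitz continuity gives $\langle A(y),x-y\rangle\le p+d^2\le(1+2d/\eta)p$.

Otherwise we can choose $\mu$ with

$$\frac p{1-2d/\eta}<\mu\le\eta d.$$

Let $\xi=P_C(x-A(x))-x$ and $q=-\langle A(x),\xi\rangle$. By (2.2), $q\ge\eta\|\xi\|\ge\eta^2\ge\mu$. Hence $x'=x+(\mu/q)\xi$ belongs to $C$, and

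$$\langle A(x),x-x'\rangle=\mu,\qquad\|x-x'\|\le\mu/\eta\le d.$$

It follows that

$$\langle A(x'),y-x'\rangle\ge\langle A(x),y-x'\rangle-\|x-x'\|\,\|y-x'\|\ge-p+\mu-2d\mu/\eta>0.$$

Quasimonotonicity gives $\langle A(y),y-x'\rangle\ge0$. Therefore

$$\langle A(y),x-y\rangle\le\langle A(y),x-x'\rangle\le(1+d/\eta)\mu.$$

Let $\mu$ decrease to $p/(1-2d/\eta)$, and use $(1+\theta)/(1-2\theta)\le1+6\theta$ for $0\le\theta\le1/4$. □

**Lemma 3.2.** *Let $(x,t)$ and $(y,s)$ be feet of $(u,\rho)\in\mathcal D$ and $(v,\rho')\in\mathcal D$, respectively. If $r_A(x)\ge\eta$ and $r_A(y)\ge\eta$, then*

$$\|x-y\|\le K\big(\|u-v\|+|\rho-\rho'|\big).$$

*In particular, each point of $\mathcal D$ has at most one foot of residual at least $\eta$.*

*Proof.* Put $d=\|x-y\|$ and $\Delta=\|u-v\|+|\rho-\rho'|$. We may assume that $d>2\Delta$. Since $d\le2$ and $K\ge800/\eta^2$, we may also assume that $\Delta\le\eta^2/400$.

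By (3.1),

$$I:=\langle u-x,x-y\rangle\ge t\langle A(x),x-y\rangle,\qquad J:=\langle v-y,y-x\rangle\ge s\langle A(y),y-x\rangle.\tag{3.3}$$

By quasimonotonicity and symmetry, we may assume that $I\ge0$. We have

$$I+J=\langle u-v,x-y\rangle-d^2\le-d^2/2.\tag{3.4}$$

The second equation in (3.1) gives

$$I-J=\langle(u-x)+(v-y),u-v\rangle-\|u-x\|^2+\|v-y\|^2\le8\Delta+\tau^2(t^2-s^2).$$

Adding these two inequalities, we obtain

$$2I+d^2/2\le8\Delta+\tau^2(t^2-s^2).\tag{3.5}$$

By (3.2), $t\le4/\eta$, so $\tau t\le\eta/25$. Hence (3.5) yields $d^2\le\eta^2/25+2\eta^2/625<\eta^2/16$.

We can therefore apply Lemma 3.1 with $p=I/t$. With $\kappa=6d/\eta\le3/2$, that lemma and (3.3) give $-J\le(1+\kappa)sI/t$. In view of (3.4),

$$\frac{d^2}2\le I\,\frac{(1+\kappa)s-t}t.\tag{3.6}$$

Suppose first that $s\le t$. Since $d>0$, inequality (3.6) forces $t-s\le\kappa s\le\kappa t$. Then (3.5) gives $I\le4\Delta+\tau^2t^2\kappa$, and (3.6) gives

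$$\frac{d^2}2\le\kappa I\le\frac{24\Delta d}\eta+\frac{36}{625}d^2.$$

Thus $d\le96\Delta/\eta\le K\Delta$.

Suppose next that $s>t$. Then (3.5) gives $I\le4\Delta$ and $(s-t)/t\le4\Delta/(\tau t)^2$. By (3.6),

$$\frac{d^2}2\le I\Big((1+\kappa)\frac{s-t}t+\kappa\Big)\le\frac{40\Delta^2}{(\tau t)^2}+\frac{24\Delta d}\eta.$$

Hence $d\le48\Delta/\eta+9\Delta/(\tau t)$. Since $t\ge\tau/32$ by (3.2), this is at most $K\Delta$. □

**Lemma 3.3.** *On all of $\mathcal D$, the function $m_A$ is $3K$-Lipschitz and the mapping $G_A$ is $K_1$-Lipschitz.*

*Proof.* We first show that $\Omega_A$ is relatively open in $\mathcal D$. More precisely, we prove by induction on $j\ge0$ that every $(u,\rho)\in\Omega_A$ with $\rho<\frac\tau2(1-h)^{-j}$ is a relative interior point. Write $x=X_A(u,\rho)$.

Let $j=0$. By Remark 3.1(iii), every $(v,\rho')\in\mathcal D$ sufficiently close to $(u,\rho)$ has a foot $(y,s)$, and

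$$\|x-y\|\le\rho+\rho'+\|u-v\|\le2\tau.$$

Thus $r_A(y)\ge2\eta-6\tau\ge\eta$. By Lemma 3.2, $y\to x$ as $(v,\rho')\to(u,\rho)$. So $r_A(y)>2\eta$ near $(u,\rho)$.

For the induction step we may assume that $\rho\ge\tau/2$. By Remark 3.1(i), the point

$$(\bar u,\bar\rho)=((1-h)u+hx,\ (1-h)\rho)$$

belongs to $\Omega_A$, and $X_A(\bar u,\bar\rho)=x$. By induction, there is $\kappa\in(0,\tau/8)$ such that $\Omega_A$ contains every $(w,\varrho)\in\mathcal D$ with $\|w-\bar u\|\le\kappa$ and $|\varrho-\bar\rho|\le\kappa$.

Let $(v,\rho')\in\mathcal D$ be at distance at most $\kappa/2$ from $(u,\rho)$. Consider the closed set

$$W=\{w\in H:\|w-\bar u\|\le\kappa,\ \operatorname{dist}(w,C)\le(1-h)\rho'/2\},$$

which contains $(1-h)v+hx$. Define on $W$

$$\Phi(w)=(1-h)v+hX_A(w,(1-h)\rho').$$

By convexity, $\operatorname{dist}(\Phi(w),C)\le(1-h)\rho'/2$. Since $hK\le1/2$, Lemma 3.2 shows that $\Phi$ is a contraction and that

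$$\|\Phi(w)-\bar u\|\le\|v-u\|+hK(\kappa+|\rho'-\rho|)\le\kappa.$$

So $\Phi$ maps $W$ into itself and has a fixed point $w$. For $y=X_A(w,(1-h)\rho')$ we have $w-y=(1-h)(v-y)$. Remark 3.1(i) now shows that $(v,\rho')\in\Omega_A$. This completes the induction.

For two points of $\Omega_A$ at distance $\Delta$, Lemma 3.2 and (2.1) show that the values of $m_A$ differ by at most $3K\Delta$. The values of $G_A$ differ by at most

$$4\cdot3K\Delta/\eta+(K+1)\Delta\le K_1\Delta.$$

It remains to compare a point of $\Omega_A$ with a point of $\mathcal D\setminus\Omega_A$. By openness, the segment from the former to the latter has a first point outside $\Omega_A$. As we approach this point, Lemma 3.2, (3.1) and (3.2) show that the feet converge to one of its feet. The residual of this foot is at least $2\eta$. It cannot be larger, because the point is outside $\Omega_A$. Hence $m_A\to2\eta$ and $G_A\to0$, and both estimates follow by passing to the limit. □

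**Lemma 3.4.** *If $A,B\in\mathcal Q$, $u\in C$ and $\rho\in[\tau/4,3]$, then*

$$\|G_A(u,\rho)-G_B(u,\rho)\|\le\frac{5K_1}\eta\|A-B\|_\infty.$$

*Proof.* Put $\delta=\|A-B\|_\infty$. The left side is at most $4$, so we may assume that $\delta\le\eta\tau/32$. It vanishes outside $\Omega_A\cup\Omega_B$, so by symmetry we may assume that $(u,\rho)\in\Omega_A$.

Let $(x,t)$ be the corresponding foot. Then $t\le2/\eta$ by (3.2). Set

$$v=u+t(B(x)-A(x)),\qquad\rho'=(\|v-x\|^2+\tau^2t^2)^{1/2}.$$

Then $(x,t)$ is a foot of $(v,\rho')$ for the operator $B$. Both $\|v-u\|$ and $|\rho'-\rho|$ are at most $2\delta/\eta\le\tau/16$, so $(v,\rho')\in\mathcal D$.

Moreover, $r_B(x)\ge r_A(x)-\delta\ge\eta$. By the uniqueness in Lemma 3.2,

$$G_B(v,\rho')=\chi(r_B(x))(x-v),$$

whether or not $r_B(x)>2\eta$. Hence $\|G_B(v,\rho')-G_A(u,\rho)\|\le4\delta/\eta$. Lemma 3.3 gives $\|G_B(v,\rho')-G_B(u,\rho)\|\le4K_1\delta/\eta$, and the claim follows. □

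**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of the unit ball of a Hilbert space, and let $\varepsilon\in(0,1]$. There is $\Lambda\le\exp(c\,\varepsilon^{-6})$, with $c$ an absolute constant, such that for all $A,B\in\mathcal Q$ and $u,v\in C$:*

(a) $r_A(\Pi_\varepsilon(A,u))\le\varepsilon$;

(b) $\|\Pi_\varepsilon(A,u)-\Pi_\varepsilon(B,v)\|\le\Lambda\big(\|A-B\|_\infty+\|u-v\|\big)$;

(c) *if $x=\Pi_\varepsilon(A,u)$ and $z$ is a Minty solution for $A$, then*

$$\|x-z\|\le\|u-z\|\qquad\text{and}\qquad\langle x-u,z-x\rangle\ge-\varepsilon.$$

*Proof.* (a) Put $m_k=m_A(u_k,\rho_k)$. We claim that $m_k\le4\eta$ for all $k\le N$.

A foot $(y,t)$ of $(u_0,3)$ with $r_A(y)>2\eta$ would have $\|u_0-y\|\le2$ and $t\le1/\eta$, by (3.2). This would give $9\le4+\tau^2/\eta^2$, which is false. Thus $m_0=2\eta$.

If $m_k\ge3\eta$, then $\chi(m_k)=1$, so $u_{k+1}=(1-h)u_k+hX_A(u_k,\rho_k)$. By Remark 3.1(i), $X_A(u_{k+1},\rho_{k+1})=X_A(u_k,\rho_k)$. Hence $m_{k+1}=m_k$.

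If $m_k<3\eta$, we use $\|u_{k+1}-u_k\|+|\rho_{k+1}-\rho_k|\le6h$. Lemma 3.3 gives $m_{k+1}\le m_k+18Kh\le4\eta$. This proves the claim.

By Remark 3.1(iii), $(u_N,\rho_N)$ has a foot $(y,t)$. Either $r_A(y)\le2\eta$ or $r_A(y)=m_N$, so $r_A(y)\le4\eta$. Since $\|u_N-y\|\le\tau/2$, (2.1) gives $r_A(u_N)\le5\eta=\varepsilon$.

(b) Let $\{v_k\}$ be generated from $(B,v)$, and put $E_k=\|u_k-v_k\|+5\|A-B\|_\infty/\eta$. Lemmas 3.3 and 3.4 give

$$E_{k+1}\le(1+hK_1)E_k=\tfrac32E_k.$$

So (b) holds with $\Lambda=(5/\eta)(3/2)^N$. The stated bound follows from

$$N\le1+2K_1\log(6/\tau)=O\big(\varepsilon^{-5}\log(2/\varepsilon)\big).$$

(c) Put $\ell_k=\|u_{k+1}-u_k\|$ and $R_k=\sum_{j=k}^{N-1}\ell_j$. Since $\ell_j\le h\rho_j$, we have $R_k\le\rho_k$.

Suppose that $\ell_k>0$. Let $(y,t)$ be the foot used at step $k$, and put $d_k=\|u_k-y\|$. Then

$$\langle u_k-y,y-z\rangle\ge t\langle A(y),y-z\rangle\ge0,$$

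and therefore

$$\|u_{k+1}-z\|^2\le\|u_k-z\|^2-2\ell_kd_k+\ell_k^2.\tag{3.7}$$

As $\ell_k\le d_k$, this proves the first inequality.

Next, $d_k\ge\rho_k-\tau t\ge R_k-3\tau/\eta$, and $2\ell_kR_k-\ell_k^2=R_k^2-R_{k+1}^2$. Summing (3.7) and using $\|x-u\|\le R_0\le3$, we obtain

$$2\langle u-x,z-x\rangle=\|x-u\|^2+\|x-z\|^2-\|u-z\|^2\le18\tau/\eta\le2\varepsilon.$$

This completes the proof. □

We now use $\Pi_\varepsilon$ in a hybrid steepest descent step to treat a general upper level.

**Theorem 3.2.** *Let $A\in\mathcal Q$, and let $F:C\to H$ be $\lambda$-strongly monotone and $L$-Lipschitz. Take $\varepsilon\in(0,1]$, $u\in C$ and $\gamma\in(0,\frac1{2\lambda})$, and define*

$$x_0=\Pi_\varepsilon(A,u),\qquad x_{n+1}=\Pi_\varepsilon\big(A,P_C(x_n-\gamma F(x_n))\big).$$

(a) *We have $r_A(x_n)\le\varepsilon$. Moreover, $x_n$ is a Lipschitz function of such pairs $(A,F)$ in the supremum norm, with a constant depending only on $\varepsilon,\gamma,L$ and $n$.*

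(b) *Suppose also that $A$ is sequentially weakly continuous and that some $\hat x\in S_D$ solves (1.1). Then $x_n\to\hat x$ strongly as $\varepsilon\to0$, $\gamma\to0$ and $\gamma n\to\infty$.*

*Proof.* The residual bound is Theorem 3.1(a). If $\{x_n'\}$ is generated from $(A',F')$, then $\|x_0-x_0'\|\le\Lambda\|A-A'\|_\infty$ and

$$\|x_{n+1}-x'_{n+1}\|\le\Lambda\big(\|A-A'\|_\infty+\gamma\|F-F'\|_\infty+(1+\gamma L)\|x_n-x_n'\|\big).$$

Part (a) follows by induction.

For (b), put

$$\omega(\varepsilon)=\sup\{\langle F(\hat x),\hat x-y\rangle:\ y\in C,\ r_A(y)\le\varepsilon\}\ge0.$$

We claim that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Since $C$ is weakly compact and $\hat x$ solves (1.1), it suffices to show that $y_j\rightharpoonup y$ and $r_A(y_j)\to0$ imply $y\in VI(C,A)$; compare [4] and [5, Lemma 3.3].

Pass to a subsequence along which $\langle A(y_j),y_j\rangle\to a$. In the inequality

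$$\max\{\langle A(y_i),y_i-y_j\rangle,\langle A(y_j),y_j-y_i\rangle\}\ge0,$$

let $j\to\infty$ and then $i\to\infty$. This gives $a\ge\langle A(y),y\rangle$. By (2.2),

$$\langle A(y),y-z\rangle\le\lim_j\langle A(y_j),y_j-z\rangle\le0,\quad\forall z\in C,$$

which proves the claim.

By Theorem 3.1(c) and strong monotonicity,

$$\begin{aligned}\|x_{n+1}-\hat x\|^2&\le\|x_n-\gamma F(x_n)-\hat x\|^2\\&\le(1-2\gamma\lambda)\|x_n-\hat x\|^2+2\gamma\omega(\varepsilon)+\gamma^2\|F\|_\infty^2.\end{aligned}$$

Hence

$$\|x_n-\hat x\|^2\le4e^{-2\lambda\gamma n}+\frac{2\omega(\varepsilon)+\gamma\|F\|_\infty^2}{2\lambda},$$

and (b) follows. □

The next theorem shows that Theorem 3.1 has no counterpart for Minty solutions. Averaging over symmetries is a classical way to rule out Lipschitz approximations [16]. Here the sets of approximate solutions are not convex, so we justify the averaging by concentration of measure, in the spirit of [13].

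**Theorem 3.3.** (a) *For every $\varepsilon\in(0,1]$, there is $\Psi:\mathcal M\to C$ such that $r_A(\Psi(A))\le\varepsilon$, $\Gamma_A(\Psi(A))\le\varepsilon$ and*

$$\|\Psi(A)-\Psi(B)\|\le3\varepsilon^{-1}\|A-B\|_\infty^{1/2}.$$

*Now let $H$ be infinite-dimensional and let $C$ be its closed unit ball. There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\beta\in(1/2,1]$:*

(b) *no $\beta$-Hölder mapping $\Psi:\mathcal M\to C$ satisfies $r_A(\Psi(A))\le\varepsilon$ for all $A\in\mathcal M$;*

(c) *no $\beta$-Hölder mapping $\Psi:\mathcal Q\cap\mathcal M\to C$ satisfies $\Gamma_A(\Psi(A))\le\varepsilon$ for all $A\in\mathcal Q\cap\mathcal M$.*

*Proof.* (a) Let $x=\Psi(A)$ minimize the strongly convex function $\Gamma_A+\frac{\varepsilon^2}4\|\cdot\|^2$ on $C$. Comparison with a Minty solution gives $\Gamma_A(x)\le\varepsilon^2/4$. Testing the supremum at $x+\xi/2$, with $\xi$ as in (2.2), gives $\Gamma_A(x)\ge r_A(x)^2/4$. Finally, $|\Gamma_A-\Gamma_B|\le2\|A-B\|_\infty$ on $C$, so strong convexity yields

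$$\frac{\varepsilon^2}2\|\Psi(A)-\Psi(B)\|^2\le4\|A-B\|_\infty.$$

For (b) and (c), fix $n$. Put $p_\sigma=\sigma/\sqrt n$ for $\sigma\in\{-1,1\}^n$. Let $T$ be the projection of $\mathbb R^n$ onto the cube $[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$, and set

$$d_\sigma(y)=\|y-Ty\|+\tfrac12-\langle p_\sigma,Ty\rangle.$$

This function is nonnegative and $2$-Lipschitz, and $d_\sigma(p_\sigma/2)=0$. Since $\|Ty-p_\sigma/2\|^2\le\frac12-\langle p_\sigma,Ty\rangle$, we have

$$\|y-p_\sigma/2\|\le d_\sigma(y)+\sqrt{d_\sigma(y)}.\tag{3.8}$$

For adjacent $\sigma,\sigma'$,

$$|d_\sigma-d_{\sigma'}|\le1/n,\qquad\|p_\sigma-p_{\sigma'}\|=2/\sqrt n.\tag{3.9}$$

(b) Let $\varepsilon\le1/400$, and suppose that $\Psi$ exists, with Hölder constant $\Lambda'$. On the unit ball of $\mathbb R^n$, define

$$\phi_\sigma=\max\{0,\tfrac18-d_\sigma\},\qquad B_{\sigma,t}(y)=-\tfrac14\big(\phi_\sigma(y)y+tp_\sigma\big),\quad t\in[0,1].$$

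These mappings are $1$-Lipschitz and bounded by $1$. By (3.8), $\phi_\sigma(y)>0$ implies $\|y-p_\sigma/2\|<1/2$, that is, $\langle y,y-p_\sigma\rangle<0$. Hence $\langle B_{\sigma,t}(y),y-p_\sigma\rangle\ge0$ on the ball. For every linear isometry $U:\mathbb R^n\to H$, the operator $UB_{\sigma,t}U^*$ therefore belongs to $\mathcal M$, with Minty solution $Up_\sigma$.

Put

$$f_{\sigma,t}(U)=U^*\Psi(UB_{\sigma,t}U^*),\qquad g_{\sigma,t}(y)=\|B_{\sigma,t}(y)\|+\langle B_{\sigma,t}(y),y\rangle.$$

The function $g_{\sigma,t}$ is $3$-Lipschitz, and (2.2) gives $g_{\sigma,t}(f_{\sigma,t}(U))\le3\varepsilon$. All the mappings $f_{\sigma,t}$ have the modulus of continuity $\theta\mapsto\theta+\Lambda'(2\theta)^\beta$.

Let $U$ be a uniformly distributed isometry into a $\nu$-dimensional subspace of $H$, and put $\bar f_{\sigma,t}=\mathbb Ef_{\sigma,t}(U)$. Since $3\varepsilon<1/128$, Lemma 2.2 allows us to fix $\nu$ so large that

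$$g_{\sigma,t}(\bar f_{\sigma,t})<1/128\quad\text{for all }\sigma,t.\tag{3.10}$$

If $V$ is a signed permutation matrix, then $B_{V\sigma,t}=VB_{\sigma,t}V^*$, and $UV$ has the same law as $U$. Thus $\bar f_{V\sigma,t}=V\bar f_{\sigma,t}$. The only vectors fixed by all permutations are the multiples of $(1,\dots,1)$. Hence $\bar f_{\sigma,t}=b(t)p_\sigma$, where $b$ is continuous and does not depend on $\sigma$.

For $|b|\le1$,

$$g_{\sigma,t}(bp_\sigma)=\tfrac14\big(b\,\phi_\sigma(bp_\sigma)+t\big)(1-b),\qquad b\,\phi_\sigma(bp_\sigma)\ge0.$$

This is at least $1/128$ if $b=1/2$, and at least $1/8$ if $t=1$ and $b\le1/2$. By (3.10), $b(1)>1/2$ and $b(t)\ne1/2$ for all $t$. Therefore $b(0)>1/2$.

For adjacent $\sigma,\sigma'$, (3.9) now gives

$$n^{-1/2}<\|\bar f_{\sigma,0}-\bar f_{\sigma',0}\|\le\Lambda'n^{-\beta}.$$

This is false for large $n$.

(c) Identify $\mathbb R\times\mathbb R^n$ with a subspace of $H$. Write $y=(y_0,y')$ and $p=p_\sigma$. For $\kappa\in(0,1)$, put

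$$\psi_1(y)=\max\{0,\kappa-|y_0|-d_\sigma(y')\},\qquad\psi_2(y)=\max\{0,\kappa-|y_0-\tfrac38|-d_{-\sigma}(y')\}.$$

Let $e_1(y)=(1,0)$ and $e_2(y)=(-1,y')$. Both mappings are monotone. For $x\in C$ with orthogonal projection $y$ onto the subspace, define

$$A_\sigma(x)=\tfrac1{10}\big(\psi_1(y)e_1(y)+\psi_2(y)e_2(y)\big).$$

Then $A_\sigma\in\mathcal L$, and $\|A_\sigma-A_{\sigma'}\|_\infty\le1/n$ for adjacent $\sigma,\sigma'$.

By (3.8), $\psi_1$ and $\psi_2$ are supported within distance $\kappa+\sqrt\kappa$ of $y^1=(0,p/2)$ and $y^2=(3/8,-p/2)$, respectively. With $z=(-1/16,3p/4)\in C$, we compute

$$\langle e_2(y^2),y^2-y^1\rangle=\tfrac18,\qquad\langle e_1(y^1),y^1-z\rangle=\tfrac1{16},\qquad\langle e_2(y^2),y^2-z\rangle=\tfrac3{16}.$$

Fix $\kappa$, independently of $n$, so small that the supports are disjoint and these three quantities stay positive when $y^1,y^2$ range over the respective supports.

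The last two inequalities show that $z$ is a Minty solution. The first gives the quasimonotonicity condition for points in different supports. For points in the same support, that condition follows from the monotonicity of $e_i$, and it is trivial if $A_\sigma$ vanishes at one of the points. Thus $A_\sigma\in\mathcal Q\cap\mathcal M$.

Suppose that $\Gamma_{A_\sigma}(x)\le\varepsilon\le\kappa/320$, and let $y$ be the projection of $x$. Testing the supremum at $y^1$ and $y^2$ gives

$$y_0\le\tfrac1{32},\qquad\tfrac18-y_0-\tfrac12\langle p,y'\rangle\le\tfrac1{32}.$$

Hence $\langle p_\sigma,y'\rangle\ge1/8$. A mapping $\Psi$ as in (c) therefore satisfies $\|\Psi(A_\sigma)-\Psi(A_{-\sigma})\|\ge1/4$ for all $\sigma$. By Lemma 2.1, its Hölder constant is at least $n^{\beta-1/2}/4$ for every $n$, which is impossible. □

## 4. Examples

In this section, we show why (1.3) cannot be used, exhibit an operator covered by Theorem 3.1 that has no Minty solution, and explain why the construction has to be global.

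**Example 4.1.** We adapt [5, Example 4.3]. Let $C=[-1,1]$, $F(x)=x-1$ and $\alpha\in(0,1/4)$. Consider the path that first runs through the operators $x^2/2+s$, with $s$ decreasing from $1/2$ to $0$, and then through $\theta x^2/2$, with $\theta$ decreasing from $1$ to $0$. These operators are nonnegative, hence quasimonotone, and they belong to $\mathcal Q$.

At the start, the only solution of (1.3) is $-1$. Until $\theta$ reaches $4\alpha$, the regularized operator is positive near $-1$, so a continuous choice of solutions must stay at $-1$. For $\theta<4\alpha$, the regularized operator is negative on $[-1,0]$, so every solution is positive. Thus no choice of solutions of (1.3) is continuous on $\mathcal Q$.

**Example 4.2.** Let $C$ be the unit disc, let $Z$ be a Reuleaux triangle of width $1/2$ centred at the origin, and let $R$ be the rotation by a right angle. Define

$$A(x)=R(x-P_Z(x)).$$

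Then $A\in\mathcal L$. Every normal line of $Z$ contains a diameter of $Z$, and any two diameters meet. Hence, for $x,y\notin Z$, there are $q\in Z$ and $a,b>0$ with $A(x)=aR(x-q)$ and $A(y)=bR(y-q)$. It follows that

$$a^{-1}\langle A(x),x-y\rangle+b^{-1}\langle A(y),y-x\rangle=0,$$

so $A\in\mathcal Q$.

Testing the Minty inequality beyond both ends of a diameter shows that a Minty solution must lie on the line through that diameter. The three lines joining the vertices of $Z$ have no common point. Thus $S_D=\emptyset$, while Theorem 3.1 applies.

**Example 4.3.** Let $C$ be the unit ball of an infinite-dimensional space, and let $\varepsilon<1/24$. Consider a deterministic method that, for each $A\in\mathcal Q$, evaluates $A$ finitely many times and returns a point of residual at most $\varepsilon$. We show that its output cannot be continuous in $A$.

Run the method on $A=0$, and choose a unit vector $e$ orthogonal to all the evaluation points and to the output. The operators

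$$A_s(x)=\Big(\max\big\{0,\tfrac14-|\langle e,x\rangle+\tfrac12|\big\}+\tfrac s2\Big)e,\qquad s\in[0,1],$$

belong to $\mathcal Q$. Let $x_s$ be the corresponding outputs. The method cannot distinguish $A_0$ from $0$, so $\langle e,x_0\rangle=0$. On the other hand, (2.2) with $z=-e$ shows that $\langle e,x_s\rangle\ne-1/2$ for all $s$, and that $\langle e,x_1\rangle<-1/2$. Hence $s\mapsto x_s$ is discontinuous.

## REFERENCES

[1] D. Aussel, N. Hadjisavvas, On quasimonotone variational inequalities, J. Optim. Theory Appl. 121 (2004), 445-450.

[2] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504, Elsevier, Amsterdam, 2001.

[3] D.V. Thong, D.V. Hieu, A strong convergence of modified subgradient extragradient method for solving bilevel pseudomonotone variational inequality problems, Optimization 69 (2020), 1313-1334.

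[4] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020), 491-508.

[5] F.U. Ogbuisi, Y. Shehu, A new inertial relaxed Tseng extrgradient method for solving quasi-monotone bilevel variational inequality problems in Hilbert spaces, J. Nonlinear Var. Anal. 7 (2023), 449-464.

[6] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[7] F.E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, Proc. Natl. Acad. Sci. USA 56 (1966), 1080-1086.

[8] N.N. Tam, J.C. Yao, N.D. Yen, Solution methods for pseudomonotone variational inequalities, J. Optim. Theory Appl. 138 (2008), 253-273.

[9] M. Ait Mansour, D. Aussel, Quasimonotone variational inequalities and quasiconvex programming: quantitative stability, Pac. J. Optim. 2 (2006), 611-626.

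[10] D. Aussel, J. Cotrina, Stability of quasimonotone variational inequality under sign-continuity, J. Optim. Theory Appl. 158 (2013), 653-667.

[11] S. Han, J.-S. Pang, Continuous selections of solutions to parametric variational inequalities, SIAM J. Optim. 34 (2024), 870-892.

[12] P. Enflo, On the nonexistence of uniform homeomorphisms between $L_p$-spaces, Ark. Mat. 8 (1969), 103-105.

[13] M. Gromov, V.D. Milman, A topological application of the isoperimetric inequality, Amer. J. Math. 105 (1983), 843-854.

[14] V.D. Milman, G. Schechtman, Asymptotic Theory of Finite Dimensional Normed Spaces, Lecture Notes in Math. 1200, Springer, Berlin, 1986.

[15] S. Karamardian, S. Schaible, J.-P. Crouzeix, Characterizations of generalized monotone maps, J. Optim. Theory Appl. 76 (1993), 399-413.

[16] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence, 2000.
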